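\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{How large a step can gossiping SGD take?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The step size limits how quickly distributed stochastic gradient descent (SGD) removes its initial error. Jin, Yuan, Iandola and Keutzer analyzed asynchronous pull-gossiping SGD on $m$-strongly convex, $L$-smooth functions for steps up to $2/(m+L)$. Later analyses of gossip reduce the effect of gradient noise, but their optimization term is at best that of a single machine. We determine the exact mean-square stability threshold of asynchronous pull-gossip, for every number of nodes $p$ and every number $k$ of averaged models. It always exceeds the synchronous limit $2/L$. For uniform averaging it is $(1+q)/L$, where $q^2+(k-1)q/p=k$, and so tends to $(1+\sqrt2)/L$ with one pull and to $(1+\sqrt k)/L$ in general. Throughout the stable range we prove linear convergence to a noise floor whose leading term has linear speedup, and a consensus bound that needs no bounded gradients. For $k\le p$, the term $\kappa=L/m$ in the number of gradients per node drops to $\kappa/\sqrt k$, which is tight for the algorithm. Steps of order $\sqrt k/L$ remain stable when each gradient takes a whole clock interval to compute. With momentum, the accelerated term $\sqrt\kappa$ drops to $\sqrt\kappa/k^{1/4}$.
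\end{abstract}

\section{Introduction}

The time needed to train a model by SGD has two parts: the time to forget the initial point, and the time to average out the gradient noise. More machines shorten the second part. The first is set by the largest stable step size, and it becomes the bottleneck once there are enough machines.

Nodes can combine their work (i) synchronously, by all-reduce or by rounds of gossip, or (ii) asynchronously, with each node pulling parameters from random peers on its own clock. Approach (i) cannot enlarge the stable range of constant steps. With exact gradients and a common starting point it is gradient descent, which fails from $2/L$ on. For approach (ii), Theorem~1 of Jin et al.~\cite{jin} covers $\alpha\le2/(m+L)$ and gives each node the guarantee it would have if it worked alone. Yet in their experiments the asynchronous methods did best at large step sizes.

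This leads to three questions.
\begin{enumerate}
\item[(a)] For exactly which step sizes is asynchronous pull-gossip stable?
\item[(b)] How much faster does it converge at those step sizes, and what happens to the noise?
\item[(c)] Does the gain survive slow gradient computations, and does it combine with momentum?
\end{enumerate}
We answer (a) in closed form. The main tool is a potential that is dissipated on every smooth convex function for as long as the steepest quadratic is stable. It shows that averaging $k$ models asynchronously speeds up the optimization term by a factor of order $\sqrt k$, while the leading noise term is still divided by $p$. Both parts of (c) have positive answers.

\section{Background}

There are $p\ge2$ nodes, all of which can reach each other and sample gradients of the same function $f$ on a Euclidean space. The function is $m$-strongly convex with $L$-Lipschitz gradient, its minimizer is $\theta_*$, and $\kappa=L/m$. The step size is $\alpha$. After $t$ updates in the whole network, node $i$ holds $\theta_{t,i}$, and $\bar\theta_t$ is the mean of these vectors. We write $n=t/p$ for the number of gradients per node.

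\subsection{Synchronous Gossip}

The standard analysis of decentralized SGD is that of Koloskova et al.~\cite{kol}, recently sharpened in \cite{tak,ver}. It gives linear speedup in the leading noise term. Its optimization term is of order $\kappa\log(1/\delta)$ gradients per node for accuracy $\delta$, even on the complete graph. Epidemic Learning \cite{el} and its pull variant \cite{rpel} use several random peers per round and, like pull-gossip, do not preserve the mean. In the nonconvex bound of \cite{el}, more peers reduce the terms caused by disagreement but leave the optimization term unchanged. Vogels et al.~\cite{vog} show that averaging permits larger steps when multiplicative noise is what limits them. The noiseless limit $2/L$ applies to all of these methods.

\subsection{Asynchronous Updates}

The Poisson clock model for gossip comes from \cite{boyd}, and was used for stochastic optimization in \cite{ram,jin}. Linear speedup for asynchronous pairwise averaging with small steps is proved in \cite{lian}.

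Two earlier findings are closest to ours. Teke and Vaidyanathan \cite{teke} showed that a \emph{linear} iteration with random asynchronous updates can converge although its synchronous version diverges. The MISO/Finito method overwrites one random entry of a table of $p$ vectors with a gradient step from the \emph{exact} mean of the table, and Qian et al.~\cite{miso} proved that it tolerates steps of order $p/L$. That method is the limit $k\to\infty$ of ours and needs the global mean. Here the iteration is nonlinear and a node sees only $k$ sampled entries. Their sampling error is what sets the threshold.

\subsection{Accelerated Gossip}

The continuized form of Nesterov's method \cite{even} makes momentum compatible with Poisson clocks. DADAO \cite{dadao} uses it to obtain $O(\sqrt\kappa\log(1/\delta))$ exact gradients per node. For noisy gradients, the synchronous method of Sun and Yuan \cite{sun} reaches objective error $\delta$ with $\tilde O(\sqrt\kappa+\sigma^2/(mp\delta))$ gradients per node on a well-connected network. The decentralized results in this section mostly allow a different function at each node. We compare with them in the setting of \cite{jin}, where the function is shared.

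\section{Gossiping SGD with Large Steps}

\subsection{Algorithm}

Each node has an independent Poisson clock of rate one, so the node $i$ that wakes at the next tick is uniform. Fix an integer $k\ge1$ and $\beta\in[0,1)$, with $(k,\beta)\ne(1,0)$. At a tick, set $j_1=i$ and draw $j_0,j_2,\dots,j_k$ independently and uniformly from $\{1,\dots,p\}$. Only node $i$ changes:
\begin{equation}\label{eq:alg}
y=\frac1k\sum_{l=1}^k\theta_{j_l},\qquad \hat g=\nabla f(y)+\xi,\qquad
\theta_i\gets(1-\beta)(y-\alpha\hat g)+\beta\theta_{j_0}.
\end{equation}
Given the past and the indices, the noise satisfies $\E\xi=0$ and $\E\|\xi\|^2\le\sigma^2$.

This family contains both forms of pull-gossip in \cite{jin}. The case $k=1$ is the update analyzed in the proof of their Theorem~1. The case $k=2$, $\beta=0$ is their Algorithm~3, with a pull at every step and no momentum. We call the case $\beta=0$ \emph{uniform averaging}. It uses $k-1$ pulls per gradient, and we also study two variants of it.

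\paragraph{Delayed gradients.}
In \eqref{eq:alg} the result of a gradient step is visible at once. In the delayed variant, peers can read only a buffer $x_i$, and a tick at $i$ performs, in order,
\begin{equation}\label{eq:delay}
y=\frac1k\Big(\theta_i+\sum_{l=2}^kx_{j_l}\Big),\qquad x_i\gets\theta_i,\qquad\theta_i\gets y-\alpha\hat g .
\end{equation}
Nobody uses the new $\theta_i$ before the next tick of node $i$. So the clock intervals can be read as the times taken to compute gradients.

\paragraph{Momentum.}
Following \cite{even}, each node holds a pair $(\theta_i,z_i)$. Between ticks the pair follows $\dot\theta_i=\eta(z_i-\theta_i)$, $\dot z_i=\eta(\theta_i-z_i)$, which the node can solve in closed form. A tick at $i$ computes $y$ and $\hat g$ as in \eqref{eq:alg} and performs
\begin{equation}\label{eq:mom}
\theta_i\gets y-\alpha\hat g,\qquad z_i\gets\frac1k\sum_{l=1}^kz_{j_l}-\frac\eta m\hat g,\qquad\text{with }\alpha=\frac{8\eta^2}m .
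\end{equation}

\subsection{Analysis}

We split the error per node as $\frac1p\|\theta_t-\theta_*\mathbf1\|^2=M_t+V_t$, where
\[
M_t=\|\bar\theta_t-\theta_*\|^2,\qquad V_t=\frac1p\|\theta_t-\bar\theta_t\mathbf 1\|^2 .
\]
The effective step of \eqref{eq:alg} is $\gamma=(1-\beta)\alpha$. Put
\[
a=1-\beta+\frac\beta p,\qquad b=(1-\beta)\big(k-1+(k+1)\beta\big),\qquad d=k-1+(k+1)\beta^2,
\]
and define the \emph{stability margin}
\begin{equation}\label{eq:Gamma}
\Gamma(r)=b+\frac dp-\frac{k-1+\beta}p\,r-r\max\{r-2a,0\},\qquad r\ge0 .
\end{equation}
It is strictly decreasing and has a unique zero $r_*$, which satisfies $2a<r_*<p+1$ (Lemma~\ref{lem:root}). Our main result covers all steps up to this zero.

\begin{theorem}\label{thm:main}
Run \eqref{eq:alg} from any initial state with $0<r:=\gamma(m+L)<r_*$. Let
\[
\rho=\min\Big\{\frac{2\gamma mL}{m+L},\frac{\Gamma(r)}{2k}\Big\},\qquad
c=\frac5{(1-\beta)p}+\frac{12r}b,\qquad S=\frac{c\gamma^2\sigma^2}\rho .
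\]
Then for every $t\ge0$,
\begin{align}
\E M_t&\le\Big(1-\frac\rho p\Big)^t(M_0+cV_0)+S,\label{eq:mainM}\\
\E V_t&\le\Big(1-\frac\rho p\Big)^t\big(V_0+2r(M_0+cV_0)\big)+rS+\frac{k\gamma^2\sigma^2}{\Gamma(r)} .\label{eq:mainV}
\end{align}
\end{theorem}

The number $r_*$ is exact, both as a threshold and as a rate.

\begin{theorem}\label{thm:sharp}
The following hold for \eqref{eq:alg}. For the quadratics in (a) and (b), the noise has variance exactly $\sigma^2$.
\begin{enumerate}
\item[(a)] Suppose $\gamma L<r_*$. For every $f$, the error $\E(M_t+V_t)$ is bounded, and it tends to zero geometrically if $\sigma=0$. Moreover
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\E V_t\le\Big(1-\frac1p\Big)\frac{k\gamma^2\sigma^2}{\Gamma(\gamma L)},
\]
with equality for $f(\theta)=L\theta^2/2$ when $\gamma L\ge2a$.
\item[(b)] Suppose $\gamma L\ge r_*$, let $f(\theta)=L\theta^2/2$, and start all nodes at the same nonzero point. Then $\E(M_t+V_t)$ stays bounded away from zero, and it tends to infinity if $\sigma>0$.
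\item[(c)] For $f(\theta)=m\theta^2/2$ we have $\E M_t\ge(1-\gamma m/p)^{2t}M_0$.
\item[(d)] Let $\sigma=0$. Let $\rho_{\rm opt}$ be the supremum of the $\rho$ for which some constant step gives $\E(M_t+V_t)=O(e^{-\rho t/p})$ for every $f$ and every initial state. For fixed $p,k,\beta$ and $\kappa\to\infty$, we have $\rho_{\rm opt}=(2r_*+o(1))/\kappa$.
\end{enumerate}
\end{theorem}

Since $r_*>2(1-\beta)$, the stable range of $\alpha$ always extends beyond $2/L$. For the update analyzed in \cite{jin} with $\beta=1/2$, its endpoint tends to $(1+\sqrt3)/L$ as $p\to\infty$, although only half of that step is effective. For uniform averaging the whole step is effective, and \eqref{eq:Gamma} gives
\begin{equation}\label{eq:q}
r_*=1+q,\qquad\text{where }q>0\text{ and }q^2+\frac{k-1}p\,q=k .
\end{equation}
Thus $r_*>2$ always, and $\sqrt k+\frac12<r_*<\sqrt k+1$ when $k\le p$. The exponent in (d) should be compared with $(4+o(1))/\kappa$ for the best constant step of all-reduce or synchronous gossip.

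\begin{corollary}\label{cor}
Use uniform averaging with $2\le k\le p$ from a common starting point. If $\alpha\le\min\{\sqrt k/(4L),1/(10m)\}$, then
\[
\E M_t\le e^{-\alpha mt/p}M_0+\frac{5\alpha\sigma^2}{mp}+\frac{48L\alpha^2\sigma^2}{mk}.
\]
For $\delta<M_0$, a suitable $\alpha$ therefore gives $\E M_t\le\delta$ after
\[
n=O\bigg(\Big(1+\frac\kappa{\sqrt k}+\frac{\sigma^2}{m^2p\delta}+\sqrt{\frac{\kappa\sigma^2}{m^2k\delta}}\,\Big)\log\frac{3M_0}\delta\bigg)
\]
gradients per node.
\end{corollary}

The two noise terms have the form familiar from synchronous gossip \cite{kol,tak}. The new feature is $\kappa/\sqrt k$ in place of $\kappa$.

\begin{remark}
Theorem~1 of \cite{jin} has a noise floor of order $\alpha\sigma^2/m$ per node, with no gain from $p$. Its consensus bound assumes bounded gradients, which a strongly convex function on the whole space does not have. For the update analyzed there, its contraction factor also needs $\gamma$ in place of $\alpha$. Indeed, for $\beta=1/2$, $L>m$, $\sigma=0$ and a common start, Theorem~\ref{thm:sharp}(c) gives a one-step factor of at least $1-\alpha m/p$, which exceeds the stated $1-\frac{2\alpha}p\frac{mL}{m+L}$.
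\end{remark}

The order $\sqrt k$ does not depend on gradients being computed instantly. For the delayed variant we track the weighted mean $\hat\theta=((k-1)\bar x+k\bar\theta)/(2k-1)$.

\begin{theorem}\label{thm:delay}
Let $p\ge4$ and $2\le k\le\min\{p,\kappa\}$. Run \eqref{eq:delay} with all vectors initially equal to $\theta_0$. If $\alpha L\le1+\sqrt{1+k/44}$, then all vectors are bounded in mean square, and
\[
\E\|\hat\theta_t-\theta_*\|^2\le(1+\alpha L)\Big(1-\frac{\alpha m}{180p}\Big)^t\|\theta_0-\theta_*\|^2+\frac{720\alpha\sigma^2}m\Big(\frac1p+\frac{5\alpha L}k\Big).
\]
If $\alpha L\ge1+4\sqrt k$, then the state diverges in mean square for $f(\theta)=L\theta^2/2$ with noise of variance $\sigma^2>0$.
\end{theorem}

When $\kappa<k\le p$, the theorem applies with $L/k$ in place of $m$. Finally, large steps improve the accelerated rate as well. In the next statement $n$ is elapsed time, which is the expected number of gradients per node.

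\begin{theorem}\label{thm:mom}
Let $2\le k\le p$ and $0<\eta\le\min\{k^{1/4}/(12\sqrt\kappa),1/8\}$. Run \eqref{eq:mom} with all vectors initially equal to $\theta_0$. Then
\[
\E f(\bar\theta(n))-f(\theta_*)\le2e^{-\eta n}\big(f(\theta_0)-f(\theta_*)\big)+\frac{7\eta\sigma^2}{mp}+\frac{832\kappa\eta^3\sigma^2}{mk}.
\]
Hence a suitable $\eta$ gives objective error $\delta$ at time
\[
n=\tilde O\bigg(1+\frac{\sqrt\kappa}{k^{1/4}}+\frac{\sigma^2}{mp\delta}+\Big(\frac{\kappa\sigma^2}{mk\delta}\Big)^{1/3}\bigg),
\]
where $\tilde O$ hides one logarithm of the initial error divided by $\delta$.
\end{theorem}

For large $k$ and $\kappa$, this is below the $\sqrt\kappa$ of \cite{dadao,sun} whenever $\sigma^2/(m\delta)\ll k\sqrt\kappa$. The last term does not occur in \cite{sun}, so that bound can be the better one when the noise is larger.

Theorems~\ref{thm:main} and~\ref{thm:sharp} and the corollary are proved in Appendix~\ref{app:main}. Theorems~\ref{thm:delay} and~\ref{thm:mom} are proved in Appendix~\ref{app:var}.

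\section{Discussion}

We return to the three questions of the introduction.
\begin{enumerate}
\item[(a)] \emph{For which step sizes is pull-gossip stable?}

It is mean-square stable on the whole function class if and only if $(1-\beta)\alpha L<r_*$. The steepest quadratic is the worst case.

\item[(b)] \emph{How much faster does it converge?}

On ill-conditioned problems, the best exponent per gradient is $r_*/2$ times that of constant-step all-reduce. In a large network this factor is about $1.21$ with one pull and $(1+\sqrt k)/2$ with $k-1$ pulls. The leading noise term is divided by $p$.

\item[(c)] \emph{Does the gain survive delays and momentum?}

With delayed gradients the threshold is still above $2/L$ and still of order $\sqrt k/L$. With momentum the optimization term improves by a factor of order $k^{1/4}$.
\end{enumerate}

These results count gradients, and the gain costs $k-1$ pulls per gradient, so it matters when computation is more expensive than communication. As in \cite{jin}, we assume a shared objective, a complete network and Poisson clocks of equal rate. We make no claim about nearly deterministic computing times, or about delays and momentum together. Theorem~\ref{thm:sharp} concerns the algorithm \eqref{eq:alg} and is not a lower bound for all protocols. The constants in Theorems~\ref{thm:delay} and~\ref{thm:mom} are not optimized, and we do not know the exact threshold for delayed gradients.

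\begin{thebibliography}{99}\small
\bibitem{jin} P.~H. Jin, Q.~Yuan, F.~Iandola and K.~Keutzer. How to scale distributed deep learning? arXiv:1611.04581, 2016.
\bibitem{kol} A.~Koloskova, N.~Loizou, S.~Boreiri, M.~Jaggi and S.~U. Stich. A unified theory of decentralized SGD with changing topology and local updates. ICML, 2020.
\bibitem{tak} Y.~Takezawa, A.~Koloskova and S.~U. Stich. Improved convergence analysis of topology dependence in decentralized SGD. ICML, 2026. arXiv:2606.09154.
\bibitem{ver} L.~Versini, P.~Mangold and A.~Dieuleveut. Tight analysis of decentralized SGD: a Markov chain perspective. arXiv:2601.07021, 2026.
\bibitem{el} M.~de Vos, S.~Farhadkhani, R.~Guerraoui, A.-M. Kermarrec, R.~Pires and R.~Sharma. Epidemic Learning: boosting decentralized learning with randomized communication. NeurIPS, 2023.
\bibitem{rpel} A.~El Mrini, S.~Farhadkhani and R.~Guerraoui. Robust and efficient collaborative learning. arXiv:2510.08311, 2025.
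\bibitem{vog} T.~Vogels, H.~Hendrikx and M.~Jaggi. Beyond spectral gap (extended): the role of the topology in decentralized learning. arXiv:2301.02151, 2023.
\bibitem{boyd} S.~Boyd, A.~Ghosh, B.~Prabhakar and D.~Shah. Randomized gossip algorithms. IEEE Trans. Inf. Theory, 2006.
\bibitem{ram} S.~S. Ram, A.~Nedi\'c and V.~V. Veeravalli. Asynchronous gossip algorithms for stochastic optimization. CDC, 2009.
\bibitem{lian} X.~Lian, W.~Zhang, C.~Zhang and J.~Liu. Asynchronous decentralized parallel stochastic gradient descent. ICML, 2018.
\bibitem{teke} O.~Teke and P.~P. Vaidyanathan. Random node-asynchronous updates on graphs. IEEE Trans. Signal Process., 2019.
\bibitem{miso} X.~Qian, A.~Sailanbayev, K.~Mishchenko and P.~Richt\'arik. MISO is making a comeback with better proofs and rates. arXiv:1906.01474, 2019.
\bibitem{even} M.~Even, R.~Berthier, F.~Bach, N.~Flammarion, P.~Gaillard, H.~Hendrikx, L.~Massouli\'e and A.~Taylor. A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip. arXiv:2106.07644, 2021.
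\bibitem{dadao} A.~Nabli and E.~Oyallon. DADAO: decoupled accelerated decentralized asynchronous optimization. arXiv:2208.00779, 2022.
\bibitem{sun} M.~Sun and K.~Yuan. Accelerated decentralized stochastic gradient descent for strongly convex optimization. arXiv:2606.07496, 2026.
\bibitem{nes} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{fh} P.~Frasca and J.~M. Hendrickx. On the mean square error of randomized averaging algorithms. Automatica, 2013.
\bibitem{fedac} H.~Yuan and T.~Ma. Federated accelerated stochastic gradient descent. NeurIPS, 2020.
\bibitem{mit} I.~Mitliagkas, C.~Zhang, S.~Hadjis and C.~R\'e. Asynchrony begets momentum, with an application to deep learning. Allerton, 2016.
\end{thebibliography}

\section{Appendix}

\subsection{Analysis}\label{app:main}

Potentials that combine the squared mean with the spread have been used for randomized averaging \cite{fh}, and related ones for MISO \cite{miso}. Our contribution is a choice of weights that loses nothing on nonlinear gradients.

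We normalize $\theta_*=0$ and $f(0)=0$, and write $\epsilon=1/p$. We use these standard inequalities \cite[Section 2.1]{nes}, in which $g=\nabla f(y)$:
\begin{gather}
(m+L)\ip gy\ge\|g\|^2+mL\|y\|^2,\qquad L\ip gy\ge\|g\|^2,\label{eq:coco}\\
\ip gy\ge f(y)+\tfrac m2\|y\|^2\ge m\|y\|^2,\qquad\|g\|^2\le2Lf(y).\label{eq:sc}
\end{gather}
For random vectors let $\Cov(u,w)=\E\ip{u-\E u}{w-\E w}$ and $\Var u=\Cov(u,u)$. Comparing $\nabla f(y)$ with $\nabla f(\E y)$ gives
\begin{equation}\label{eq:cov}
0\le\Cov(g,y)\le L\Var y,\qquad\Var g\le L^2\Var y .
\end{equation}
For an array $x$ of $p$ vectors let $V(x)=\frac1p\sum_i\|x_i-\bar x\|^2$. If $x'$ is obtained by adding $\Delta$ to $x_i$, then
\begin{equation}\label{eq:replace}
\begin{aligned}
p\big(\|\bar x'\|^2-\|\bar x\|^2\big)&=2\ip{\bar x}\Delta+\epsilon\|\Delta\|^2,\\
p\big(V(x')-V(x)\big)&=\|x_i'-\bar x\|^2-\|x_i-\bar x\|^2-\epsilon\|\Delta\|^2 .
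\end{aligned}
\end{equation}

For a function $\Phi$ of the state, the \emph{drift} $\D\Phi$ is $p$ times its expected change at the next tick, given the past. If $\D\Phi\le-\rho\Phi+C$ with $0<\rho\le p$ and $C\ge0$, then
\begin{equation}\label{eq:unroll}
\E\Phi_t\le(1-\rho/p)^t\Phi_0+C/\rho .
\end{equation}
Within a drift computation all expectations are conditional on the past, and we write
\[
\bar g=\E g,\quad A=\E\ip gy,\quad B=\Cov(g,y),\quad G=\E\|g\|^2,\quad\hat G=\E\|\hat g\|^2\le G+\sigma^2 .
\]

\subsubsection{The dissipation identity}

Let $K=k-1+\beta>0$. Direct expansion shows
\[
b=k(1-\beta^2)-(1-\beta)^2,\qquad b+d=2K,\qquad b\ge(1-\beta)d>0 .
\]

\begin{lemma}\label{lem:root}
The function $\Gamma$ has a unique zero $r_*$, and $2a<r_*<p+1$.
\end{lemma}
\begin{proof}
It is continuous with slope at most $-\epsilon K$. We have $\Gamma(2a)=(1-\epsilon)b+2\epsilon K(1-a)>0$. Since $(b-d)/2=\beta-(k+1)\beta^2\le1$ and $a\le1$,
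\[
\Gamma(p+1)=(1-\epsilon)\frac{b-d}2-(p+1)(p+1-2a)\le1-(p^2-1)<0 .\qedhere
\]
\end{proof}

For the update \eqref{eq:alg} we have $\E y=\bar\theta$ and $v:=\Var y=V/k$. Define
\[
\Psi_r=\Big(1-\frac{\epsilon r}2\Big)V+(1-\epsilon)\frac r2\,M .
\]

\begin{lemma}\label{lem:drift}
For the update \eqref{eq:alg},
\begin{equation}\label{eq:DM}
\D M=-2\gamma A+\epsilon\gamma^2\hat G+2(1+\epsilon\beta)\gamma B+\epsilon dv .
\end{equation}
For every $r\ge\gamma L$,
\begin{equation}\label{eq:DPsi}
\D\Psi_r\le(1-\epsilon)(\gamma^2\hat G-r\gamma A)-\Gamma(r)v .
\end{equation}
Equality holds in \eqref{eq:DPsi} if $f(\theta)=L\theta^2/2$ and $r=\gamma L\ge2a$.
\end{lemma}
\begin{proof}
The increment of node $i$ is
\[
\Delta=-\big[\beta(y-\bar\theta)+\gamma g\big]-\gamma\xi+\beta(\theta_{j_0}-\bar\theta)-(\theta_i-y).
\]
These four terms are orthogonal in $L^2$. Indeed, $\xi$ is centered given the indices, and $\theta_{j_0}-\bar\theta$ is centered and independent of $j_1,\dots,j_k$. Also $\E[\theta_i\mid y]=y$, because $j_1,\dots,j_k$ are exchangeable. In particular $\E\|\theta_i-y\|^2=V-v=(k-1)v$. Therefore
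\begin{align*}
\E\Delta&=-\gamma\bar g,\qquad\E\|\Delta\|^2=\gamma^2\hat G+2\beta\gamma B+dv,\\
\E\|\theta_i+\Delta-\bar\theta\|^2&=(1-\beta)^2v-2(1-\beta)\gamma B+\gamma^2\hat G+\beta^2kv .
\end{align*}
Insert these into \eqref{eq:replace} and use $\ip{\bar\theta}{\bar g}=A-B$. This gives \eqref{eq:DM} and
\[
\D V=(1-\epsilon)\gamma^2\hat G-2a\gamma B-(b+\epsilon d)v .
\]
Combine the two identities, using $\epsilon a+(1-\epsilon)(1+\epsilon\beta)=1$ and $b+d=2K$:
\[
\D\Psi_r=(1-\epsilon)(\gamma^2\hat G-r\gamma A)+(r-2a)\gamma B-(b+\epsilon d-\epsilon Kr)v .
\]
By \eqref{eq:cov}, $0\le\gamma B\le rv$, which proves \eqref{eq:DPsi}. For the stated quadratic, $\gamma B=rv$.
\end{proof}

\subsubsection{Convergence}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\Gamma=\Gamma(r)>0$ and $\rho_0=2\gamma mL/(m+L)$. Lemma~\ref{lem:root} gives $2-\epsilon r>1-\epsilon>0$. By \eqref{eq:coco} and $\E\|y\|^2\ge M$,
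\[
r\gamma A-\gamma^2G\ge\gamma^2mLM=\rho_0\frac r2M .
\]
Use this in Lemma~\ref{lem:drift}, together with $\epsilon\le2/r$, $\gamma B\le rv$ and $\epsilon\beta\le1/2$. With $U=3r+\epsilon d$, we get
\begin{align}
\D M&\le-\rho_0M+Uv+\epsilon\gamma^2\sigma^2,\label{eq:a}\\
\D\Psi_r&\le-\rho_0(1-\epsilon)\frac r2M-\Gamma v+\gamma^2\sigma^2 .\label{eq:b}
\end{align}

\emph{The mean.} Let $Z=\Gamma+(1-\epsilon)rU$ and
\[
\Phi=\frac{\Gamma M+2U\Psi_r}Z=M+\frac{2U}Z\Big(1-\frac{\epsilon r}2\Big)V .
\]
By \eqref{eq:a}, \eqref{eq:b} and $\Gamma\le Z$,
\[
\D\Phi\le-\rho_0M-\frac\Gamma{2k}\cdot\frac{2U}ZV+\Big(\epsilon+\frac{2U}Z\Big)\gamma^2\sigma^2
\le-\rho\Phi+\Big(\epsilon+\frac{2U}Z\Big)\gamma^2\sigma^2 .
\]
To bound $Z$ from below, use $\Gamma\ge b+\epsilon d-\epsilon Kr-r^2$, $K-d\le\beta$ and $d\ge2\beta^2$:
\[
Z\ge\frac{\Gamma+rU}2\ge\frac{b+\epsilon d}2-\frac{\epsilon\beta r}2+r^2\ge\frac{b+\epsilon d}2-\frac{\epsilon^2\beta^2}{16}\ge\frac b2 .
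\]
Hence $\epsilon+2U/Z\le\epsilon+4\epsilon d/b+12r/b\le c$. Also $\rho\le\Gamma/(2k)\le1$. Now \eqref{eq:unroll} and $M\le\Phi\le M+cV$ give \eqref{eq:mainM}.

\emph{The spread.} Let $\psi=\Psi_r/(1-\epsilon r/2)$. Since $2-\epsilon r>1-\epsilon$, we have $V\le\psi\le V+rM$. Let $\nu=\Gamma/(k(1-\epsilon r/2))$, so that $\nu\ge2\rho$. From $b+\epsilon d\le2K$ we get $\Gamma\le2K(1-\epsilon r/2)$, and so $\nu\le2\le p$. Inequality \eqref{eq:b} yields
\[
\E\psi_{t+1}\le\Big(1-\frac\nu p\Big)\E\psi_t+\frac\nu p\Big(r\,\E M_t+\frac{k\gamma^2\sigma^2}\Gamma\Big).
\]
Put $H=V_0+2r(M_0+cV_0)\ge\psi_0$. By \eqref{eq:mainM}, $r\E M_t\le(1-\rho/p)^tH/2+rS$. Since $1-\nu/p+\nu/(2p)\le1-\rho/p$, induction gives
\[
\E\psi_t\le(1-\rho/p)^tH+rS+k\gamma^2\sigma^2/\Gamma ,
\]
which implies \eqref{eq:mainV}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Here $r\le2\alpha L\le\sqrt k/2$, so $(r-1)/p\le1/(2\sqrt p)-1/p\le1/16$. Thus
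\[
\Gamma(r)\ge(k-1)\Big(1-\frac{r-1}p\Big)-r^2\ge\frac{15k}{32}-\frac k4\ge\frac k5 .
\]
It follows that $r<r_*$ and $\rho\ge\alpha m$. Since $b=k-1\ge k/2$, we have $c\le5/p+48\alpha L/k$. Apply \eqref{eq:mainM}. For the second claim, take the largest admissible $\alpha$ that makes each noise term at most $\delta/3$.
\end{proof}

\subsubsection{Sharpness}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(a) The function $f$ is also $m'$-strongly convex for every $m'\in(0,m]$. Choose $m'$ with $\gamma(m'+L)<r_*$ and apply Theorem~\ref{thm:main} to get the first claim. Next take $r=\gamma L$ in \eqref{eq:DPsi}. Since $G\le LA$,
\begin{equation}\label{eq:exact}
\D\Psi_r\le(1-\epsilon)\gamma^2\sigma^2-\Gamma(r)V/k .
\end{equation}
Sum over $t$ and use $\Psi_r\ge0$ to bound the time average. For $f(\theta)=L\theta^2/2$ we have $G=LA$, so \eqref{eq:exact} is an equality for every $r=\gamma L\ge2a$. When $r<r_*$, the sequence $\E\Psi_r$ is bounded, and so the bound on the time average is attained.

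(b) Now \eqref{eq:exact} is an equality with $\Gamma(r)\le0$. So $\E\Psi_r$ increases by at least $(1-\epsilon)\gamma^2\sigma^2/p$ at each tick. Its initial value is positive, and $\Psi_r\le V+rM$.

(c) Here $\bar g=m\bar\theta$, so $\E\bar\theta_t=(1-\gamma m/p)^t\bar\theta_0$. Apply Jensen's inequality.

(d) By (b), convergence requires $\gamma m<r_*/\kappa$. Then (c) gives, for large $\kappa$,
\[
\rho_{\rm opt}\le-2p\log\big(1-r_*/(p\kappa)\big)=(2r_*+o(1))/\kappa .
\]
Conversely, take $r=r_*-\kappa^{-1/2}$ in Theorem~\ref{thm:main}. Then $\Gamma(r)\ge\epsilon K\kappa^{-1/2}$. For large $\kappa$ we therefore have $\rho=\rho_0=2r\kappa/(1+\kappa)^2=(2r_*-o(1))/\kappa$.
\end{proof}

\subsection{Gossip variants}\label{app:var}

In this subsection $2\le k\le p$, $r=\alpha L$ and $s=1-1/k\in[\frac12,1)$. Both proofs use the objective at a sampled average. For an array $x$, let
\[
y^\circ=\frac1k\sum_{l=1}^kx_{j_l},\qquad F(x)=\E f(y^\circ),\qquad g_i=\E[\nabla f(y^\circ)\mid j_1=i].
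\]
Averaging function values, instead of evaluating $f$ at the network mean, is an idea used by Yuan and Ma \cite{fedac}.

\begin{lemma}\label{lem:F}
If $x'$ is obtained by adding $\Delta$ to $x_i$, then $p\big(F(x')-F(x)\big)\le\ip{g_i}\Delta+\frac Lk\|\Delta\|^2$.
\end{lemma}
\begin{proof}
The point $y^\circ$ moves by $N\Delta/k$, where $N$ is the number of $l$ with $j_l=i$. By symmetry $\E[N\nabla f(y^\circ)]=kg_i/p$. Also $\E N^2\le k/p+k^2/p^2\le2k/p$. Apply $L$-smoothness.
\end{proof}

\subsubsection{Gossip with delayed gradients}

Random delay acts on the mean like momentum \cite{mit}, so the potential needs a function-value term.

\begin{proof}[Proof of Theorem~\ref{thm:delay}]
Write $u_i=\theta_i-x_i$, $u=\bar\theta-\bar x$, and
\[
V=V(x),\qquad Q=\frac1p\sum_i\|\theta_i-\bar x\|^2,\qquad R=V+Q,\qquad W=\frac1p\sum_i\|u_i\|^2 .
\]
Then $Q=V(\theta)+\|u\|^2$ and $W\le2R$. The query point has mean $\bar y=\bar x+u/k$, and $\Var y\le R/k$. By \eqref{eq:replace} and $\epsilon\le1/4$,
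\begin{equation}\label{eq:DVx}
\D V=Q-V-\epsilon W\ge\tfrac12Q-\tfrac32V .
\end{equation}
Let $w=s\bar x+\bar\theta=(1+s)\hat\theta$ and $T=\|w\|^2/(1+s)$. Note that $w=(1+s)\bar y+s^2u$.

\emph{A potential for the mean.} A tick changes $pw$ by $\frac1k\sum_{l\ge2}(x_{j_l}-x_i)-\alpha\hat g$. The first term is centered with second moment $sV$. By Young's inequality the whole change has second moment at most $(1+s)(V+\alpha^2\hat G)$. With $\chi=2s^2/(1+s)\le1$, we obtain
\[
\D T\le-2\alpha(A-B)-\chi\alpha\ip{\bar g}u+\epsilon(V+\alpha^2\hat G),\qquad B\le LR/k .
\]
By symmetry of the indices and \eqref{eq:cov},
\[
\frac1p\sum_i\ip{g_i}{u_i}=\E\Big\langle\nabla f(y^\circ),\frac1k\sum_{l=1}^ku_{j_l}\Big\rangle\le\ip{\E\nabla f(y^\circ)}u+\frac Lk\sqrt{VW}.
\]
Since $y-y^\circ=u_i/k$, we have $\|\E\nabla f(y^\circ)-\bar g\|\le L\sqrt W/k$. Lemma~\ref{lem:F} now gives
\[
\D F(x)\le\ip{\bar g}u+\frac Lk\big(\sqrt{QW}+\sqrt{VW}+W\big)\le\ip{\bar g}u+\frac{4L}kR .
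\]
The terms in $\ip{\bar g}u$ cancel in $P_1=T+\chi\alpha F(x)$, leaving
\begin{equation}\label{eq:P1}
\D P_1\le-2\alpha A+\epsilon\alpha^2\hat G+(6r/k+\epsilon)R .
\end{equation}

\emph{A potential for the spread.} Let $Y=\frac1p\sum_i(s\|x_i\|^2+\|\theta_i\|^2)$. Then
\[
\D Y=\E\|y-\alpha\hat g\|^2-\frac1p\sum_i\big(s\|x_i\|^2+(1-s)\|\theta_i\|^2\big)
=-2\alpha A+\alpha^2\hat G-s^2V-s(1-s)Q .
\]
For the last equality, expand around $\bar x$ and use $\E\|y-\bar x\|^2=(Q+(k-1)V)/k^2$. Put $P_2=Y-\frac12s(2s-1)V$. By \eqref{eq:DVx},
\begin{equation}\label{eq:P2}
\D P_2\le-2\alpha A+\alpha^2\hat G-\tfrac14s(3-2s)R\le-2\alpha A+\alpha^2\hat G-\tfrac14R .
\end{equation}
Moreover $P_2-T=\frac12s(3-2s)V+Q-\|u\|^2/(1+s)$, so $R/3\le P_2-T\le R$.

\emph{Combining them.} The step size condition gives $r(r-2)\le k/44$ and $r/k\le1.02$. Let $h=5(6r/k+\epsilon)\le32$ and $P=P_1+hP_2$. From \eqref{eq:P1}, \eqref{eq:P2} and $\hat G\le LA+\sigma^2$,
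\[
\D P\le-\big[2-2\epsilon-(h+\epsilon)(r-2)\big]\alpha A-\frac h{20}R+(h+\epsilon)\alpha^2\sigma^2 .
\]
The bracket is at least $3/4$. This is clear for $r\le2$. For $r>2$ we have $h+\epsilon\le33r/k$, so it is at least $3/2-33/44$. Since $k\le\kappa$, we also have $\alpha m\le r/k$, and so $h\ge30\alpha m$. Therefore
\[
\D P\le-\tfrac34\alpha m\,(A/m+R)+(h+\epsilon)\alpha^2\sigma^2 .
\]

Next we bound $P$ by $A/m+R$. By \eqref{eq:sc}, $T\le4\|\bar y\|^2+\|u\|^2\le4A/m+R$. Smoothness and \eqref{eq:sc} give $f(y^\circ)\le2f(y)+L\|y-y^\circ\|^2$, so
\[
\alpha F(x)\le2\alpha A+2rR/k^2\le3A/m+2R .
\]
Thus $P\le33T+32R+\alpha F(x)\le135(A/m+R)$, and
\[
\D P\le-\frac{\alpha m}{180}P+6\Big(\frac1p+\frac{5r}k\Big)\alpha^2\sigma^2 .
\]
We always have $P\ge(1+h)(1+s)\|\hat\theta\|^2+hR/3$. Initially $P\le(1+h)(1+s)(1+r)\|\theta_0\|^2$. Now \eqref{eq:unroll} and $1+s\ge3/2$ give the error bound and the boundedness of all vectors.

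\emph{Divergence.} Let $f(\theta)=L\theta^2/2$ and $r-1\ge4\sqrt k$. Given $i$, the new $\theta_i$ has variance
\[
(r-1)^2sV/k+\alpha^2\sigma^2\ge8V+\alpha^2\sigma^2 .
\]
Let $\bar\theta_{-i}$ be the mean of the other entries. Then $pV(\theta)$ is a quantity that does not involve $\theta_i$, plus
\[
(1-\epsilon)\|\theta_i-\bar\theta_{-i}\|^2=\|\theta_i-\bar\theta\|^2/(1-\epsilon).
\]
Hence $\D V(\theta)\ge\frac34(8V+\alpha^2\sigma^2)-\frac43V(\theta)$. With \eqref{eq:DVx} and $Q\ge V(\theta)$, this gives $\D\big(V(\theta)+\frac83V\big)\ge\frac34\alpha^2\sigma^2$. So the expected spread tends to infinity.
\end{proof}

\subsubsection{Gossip with momentum}

We add a spread term to the Lyapunov function of \cite{even} and replace $f$ by $F$. In this proof $\D$ is the jump drift plus the derivative along the flow between ticks. Second moments grow at most geometrically in the number of ticks, which is Poisson, so Dynkin's formula applies to all the functions below.

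\begin{proof}[Proof of Theorem~\ref{thm:mom}]
The hypothesis gives $r\le\sqrt k/18$, so $r/k\le1/25$ and $r^2/k\le1/324$. Put $\omega=8\eta\le1$. Then $\omega\eta/m=\alpha$ and $\omega^2=8\alpha m$. Let
\[
\zeta=\frac1k\sum_{l=1}^kz_{j_l},\qquad R=V(\theta)+\omega^2V(z),\qquad C=\Cov(g,\omega\zeta),\qquad J=\|\bar g\|^2+\sigma^2 .
\]
By \eqref{eq:cov} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CJ}
|C|\le\frac{LR}{2k},\qquad\alpha^2\hat G\le\alpha^2J+\frac R{324}.
\end{equation}

\emph{The spread.} By \eqref{eq:replace}, the jump drift of $R$ is at most $-sR-2\alpha B-2\alpha C+2\alpha^2\hat G$. Let $X=\frac1p\sum_i\ip{\theta_i-\bar\theta}{z_i-\bar z}$, so that $X\le R/(2\omega)$. The flow derivative of $R$ is
\[
2\eta(1+\omega^2)X-2\eta R\le\frac\eta\omega(1-\omega)^2R\le\frac R8 .
\]
Since $B\ge0$ and $\frac12-\frac18-\frac1{25}-\frac2{324}\ge0.32$,
\begin{equation}\label{eq:DR}
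\D R\le-0.32R+2\alpha^2J .
\end{equation}

\emph{The energy.} Let $\mathcal E=F(\theta)+\frac m2\|\bar z\|^2$. By \eqref{eq:sc}, $A\ge F(\theta)+\frac m2\|\bar\theta\|^2$. So the flow derivative of $\mathcal E$ is
\[
\eta\,\E\ip g{\zeta-y}+\eta m\ip{\bar z}{\bar\theta-\bar z}\le-\eta\mathcal E+\eta\ip{\bar g}{\bar z}+\frac C8 .
\]
By exchangeability, $y-\theta_i$ and $\zeta-z_i$ are centered given $y$. Hence the increments of $\theta_i$ and of $\omega z_i$ each have second moment at most $R+\alpha^2\hat G$. By \eqref{eq:replace}, the jump drift of $\frac m2\|\bar z\|^2$ is then at most
\[
-\eta\ip{\bar g}{\bar z}+\frac{R+\alpha^2\hat G}{16p\alpha}.
\]
Given $i$, the increment of $\theta_i$ has mean $-s(\theta_i-\bar\theta)-\alpha g_i$. By Lemma~\ref{lem:F}, the jump drift of $F(\theta)$ is at most
\[
-sB-\frac\alpha p\sum_i\|g_i\|^2+\frac Lk(R+\alpha^2\hat G)\le-\alpha\|\bar g\|^2+\frac Lk(R+\alpha^2\hat G).
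\]
Let $h=r/k+1/(16p)\le1/13$. Adding the three bounds and using \eqref{eq:CJ},
\begin{equation}\label{eq:DE}
\D\mathcal E\le-\eta\mathcal E-\alpha\|\bar g\|^2+\frac h\alpha\big(1.1R+\alpha^2J\big).
\end{equation}

\emph{Combining them.} Let $P=\mathcal E+6hR/\alpha$. From \eqref{eq:DR} and \eqref{eq:DE},
\[
\D P\le-\eta\mathcal E-0.82\,\frac h\alpha R-(1-13h)\alpha\|\bar g\|^2+13h\alpha\sigma^2\le-\eta P+13h\alpha\sigma^2,
\]
because $6\eta\le0.75$. Thus $\E P(n)\le e^{-\eta n}P(0)+13h\alpha\sigma^2/\eta$. Jensen's inequality gives $f(\bar\theta)\le F(\theta)\le P$, and strong convexity gives $P(0)\le2f(\theta_0)$. Finally,
\[
\frac{13h\alpha}\eta=\frac{104\eta}m\Big(\frac1{16p}+\frac{8\kappa\eta^2}k\Big),
\]
which proves the bound. The time estimate follows by taking the largest admissible $\eta$ for which each noise term is at most $\delta/3$.
\end{proof}

\end{document}
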